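\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\fat}{\mathrm{fat}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Transfer from Sparse Rows in Nonparametric Matrix Estimation\\ with One-Sided Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a noisy matrix with mean $f(\alpha_u,\beta_i)$, where $f$ is H\"older smooth, the column covariates $\beta$ are observed, and the $d_1$-dimensional row covariates $\alpha$ are latent. One row has $N$ observed entries, and each of the other $n$ rows has a constant number $k$. We ask how much the sparse rows, none of which can be estimated, improve the minimax rate for the dense row. We show that they divide its latent dimension $d_1$ by a factor proportional to $k$, and that the factor depends on how many rows there are. When $n$ is any sufficiently large power of $N$, the factor is $k/4+O(1)$. When $n$ is exponentially large, it is exactly $\lfloor k/2\rfloor$. Both statements are information-theoretic and come with upper and lower bounds.
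\end{abstract}

\section{Introduction}

Consider a platform on which most users leave a handful of ratings and a few leave very many. Product features are public and user features are not. In the model of Yu \cite{Yu}, user $u$ has expected rating $f(\alpha_u,\beta_i)$ for product $i$, where $f$ is $\lambda$-H\"older, $\alpha_u\in[0,1]^{d_1}$ is latent, and $\beta_i\in[0,1]^{d_2}$ is observed. A frequent user with $N$ ratings can be served by regression on her own row, with squared error $N^{-2\lambda/(2\lambda+d_2)}$. Are the occasional users of any value to her?

The algorithm of \cite{Yu} transfers information by finding similar rows. This is unavailable here, since $k=O(1)$ noisy entries do not locate a row to any vanishing accuracy. Nor can we learn the population of rows, which its $k$-point marginals do not determine. One can still estimate the covariance of the rows from pairs of entries, and project the dense row on its leading eigenvectors. As the rows fall into about $\eps^{-d_1/\lambda}$ types at accuracy $\eps$, this suggests the rate $N^{-2\lambda/(2\lambda+d_1)}$, which is no gain when $d_1\ge d_2$.

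We show that the rate has the form $N^{-2\lambda/(2\lambda+d_1/\kappa)}$, whenever this beats row regression, with a divisor $\kappa$ that grows linearly in $k$. Counting types suggests $\kappa=\lfloor k/2\rfloor$, and this is correct if $n\to\infty$ first. For large $k$ it is wrong by a factor of two at every polynomial sample size. The reason is that a H\"older population has structure at all scales, and coarse features of other users can hide the fine features of the dense row from all moments of bounded degree. Our main result determines the size of this effect.

\subsection{Related Literature}

\paragraph{Matrix Estimation.} The guarantees of \cite{Yu} assume that all rows are sampled at one rate, with a growing number of entries per row. Later work treats flexible forms of side information \cite{ACY} and low rank matrices under very uneven sampling \cite{XYC}. Cao, Liang and Valiant \cite{CLV} recover the row space of a low rank matrix from two entries per row; see also \cite{ZZNL}. Pooling pairs of observations to estimate a covariance is also the standard method for sparse functional data \cite{YMW}. In our model, pairs of entries cannot give a divisor above $1$, by the case $k=2$ of Theorem~\ref{thm:limit}.

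\paragraph{Moment Methods.} The closest technical precedent is due to Diakonikolas and Kane \cite{DK}. They show that the moments of order $2j$ of a distribution with $K$ atoms confine its heavy atoms to a set of entropy about $K^{1/j}$. We borrow their plan of passing from moments to a small cover. Our population is a continuum, and its quantization error changes the exponent, so we need a different entropy bound. Theorem~\ref{thm:limit} adapts Rao's bound for orthogonal arrays \cite{Rao} and uses the matching construction of \cite{ABI}. Matching moments to prove lower bounds under Gaussian noise is classical \cite{LNS}.

\paragraph{Transfer Learning.} Kong et al.\ \cite{Kong} combine many small tasks with some larger ones in mixed linear regression, using the small tasks to learn a subspace. Identifying a mixture of $K$ arbitrary components requires $2K-1$ observations per task in general \cite{VS}. Here the number of observations per task is fixed while the number of types diverges. We know of no earlier minimax analysis of the dense row in this model.

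\subsection{Contributions}

We give an estimator that attains a divisor larger than $k/4$ from polynomially many rows. We then show that no estimator attains more than $k/4+O(1)$ from $N^\nu$ rows, however large $\nu$ is. This lower bound, a multiscale moment matching construction, is the main technical contribution.

We also determine the minimax risk with unlimited rows up to constants. The divisor is then $\lfloor k/2\rfloor$, and $\exp(O(\sqrt N\log N))$ rows suffice.

Two questions remain open. For $k\ge4$ our bounds on the divisor for polynomially many rows differ by an additive term, which is bounded in $k$. Also, our estimator searches over a net, and we make no claim of computational efficiency.

\section{Model}

The matrix has columns $1,\dots,m$, a dense row $0$, and sparse rows $1,\dots,n$.

\begin{assumption}[Covariates]
The $\alpha_u\sim U([0,1]^{d_1})$ and $\beta_i\sim U([0,1]^{d_2})$ are independent. Only the $\beta_i$ are observed.
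\end{assumption}

\begin{assumption}[Noise]
An observed entry equals $X_{ui}=F_{ui}+W_{ui}$, where $F_{ui}=f(\alpha_u,\beta_i)$ and the $W_{ui}\sim N(0,\sigma^2)$ are independent, with $\sigma>0$ known.
\end{assumption}

\begin{assumption}[Smoothness]
The function $f$ belongs to the class $\cF$ defined by $|f|\le1$ and $|f(x)-f(x')|\le L\|x-x'\|_\infty^\lambda$, where $\lambda\in(0,1]$.
\end{assumption}

\begin{assumption}[Sampling]
Each entry of row $0$ is observed independently with probability $p$, and $N=pm$. Each sparse row is observed on an independent, uniformly random set of $k\ge2$ columns.
\end{assumption}

We study
\[
\MSE=\E\Big[\frac1m\sum_{i\in[m]}(\hat F_{0i}-F_{0i})^2\Big],\qquad \cR^*=\inf_{\hat F}\sup_{f\in\cF}\MSE .
\]
The parameters $k,\lambda,L,\sigma,d_1,d_2$ are fixed, and constants may depend on them. All statements are for large $N$, uniformly in $m\ge N$. Throughout,
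\[
j=\lfloor k/2\rfloor,\qquad \rho=\lambda/d_1,\qquad r_N(\kappa)=N^{-2\lambda/(2\lambda+\min(d_2,\,d_1/\kappa))}.
\]

\section{Algorithm}

The sparse rows are used to produce a set of candidates, from which the dense row selects one. The tuning parameters are a degree $J$, a tolerance $\xi$ and a radius $\eps$.

Partition $[0,1]^{d_2}$ into $D\asymp N^{d_2/\lambda}$ cells of side at most $N^{-1/\lambda}$. Let $m_c$ be the number of columns in cell $c$, and keep the cells with $m_c\ge m/(ND)$. At most a fraction $1/N$ of the columns is discarded. Vectors indexed by kept cells have the norm $\|x\|^2=\sum_c(m_c/m)x_c^2$. For $g\in\cF$ put
\[
[g^e]_c(\alpha)=\frac1{m_c}\sum_{i\in c}g(\alpha,\beta_i)^e,\qquad \theta_g(\alpha)=\big([g^1]_c(\alpha)\big)_c .
\]

\paragraph{Step 1: Pooled moment estimates.}
Let $\pi=((c_l,e_l))_{l\le k}$ be a list of kept cells, with repeats allowed, and integers $e_l\ge0$ of sum at most $J$. Define
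\[
\mu_\pi(g)=\int\prod_{l\le k}[g^{e_l}]_{c_l}(\alpha)\,d\alpha .
\]
For each sparse row $u$, form a sequence $i_{u1},\dots,i_{uk}$ of observed columns that is i.i.d.\ uniform on $[m]$. To do so, draw the pattern of ties of an i.i.d.\ sequence and fill it with observed columns in random order. Let $H_e$ be the scaled Hermite polynomial with $\E H_e(x+W_{ui})=x^e$, and let $e_u(i)=\sum_{l:\,i_{ul}=i}e_l$. Compute
\[
\hat\mu_\pi=\frac1n\sum_{u\in[n]}\ \prod_{l\le k}\frac{m}{m_{c_l}}\mathbb I(i_{ul}\in c_l)\prod_{i:\,e_u(i)>0}H_{e_u(i)}(X_{ui}).
\]

\paragraph{Step 2: Candidate rows.}
Set
\[
\cG=\{g\in\cF:\ |\mu_\pi(g)-\hat\mu_\pi|\le\xi\text{ for all }\pi\},\qquad
\cH=\{\theta_g(\alpha):\ g\in\cG,\ \alpha\in[0,1]^{d_1}\}.
\]
Let $\cH_\eps\subset\cH$ be an $\eps$-net of minimum size.

\paragraph{Step 3: Least squares on the dense row.}
View each element of $\cH_\eps$ as a row that is constant on kept cells and zero elsewhere. Output the one with the least squared error on the observed entries of row $0$. If $\cG$ is empty, output zero.

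\section{Theoretical Guarantees}

Define
\[
\kappa_-=j\,\frac{d_1+(j+1)\lambda}{d_1+2j\lambda},\qquad
\kappa_+=\frac{j+1}2+\frac{d_1}\lambda+\Big(\frac{d_1}{d_2}-1\Big)_+ .
\]
Since $(j+1)/2\le\kappa_-\le\kappa_+$, both equal $k/4+O(1)$ as $k$ grows.

\begin{theorem}[Polynomially many rows]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is $C_0=C_0(\lambda,d_1,d_2)$ such that for $n\ge N^{C_0k}$ the algorithm, suitably tuned, achieves $\MSE=O(r_N(\kappa_-))$.
\item[(b)] For all fixed $\nu>0$ and $\kappa>\kappa_+$, if $n\le N^\nu$ then $\cR^*=\Omega(r_N(\kappa))$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Unlimited rows]\label{thm:limit}
For every $n$, $\cR^*=\Omega(r_N(j))$. There is $C$ such that for $n\ge\exp(C\sqrt N\log N)$ the algorithm, suitably tuned, achieves $\MSE=O(r_N(j))$.
\end{theorem}

Once $j>\kappa_+$, no polynomial number of rows brings the risk within a subpolynomial factor of its limit. For $k\in\{2,3\}$ we have $\kappa_-=j=1$, and polynomially many rows attain the limit up to constants.

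As an example, take $\lambda=d_1=d_2=1$, as in the experiments of \cite{Yu}. Row regression has risk $N^{-2/3}$, and no number of users with three ratings improves this rate. With four ratings, polynomially many users give $N^{-16/21}$, and unlimited users give $N^{-4/5}$. The two regimes provably differ for $k\ge8$. At $k=20$, the divisor lies between $40/7$ and $13/2$ for polynomially many users, and equals $10$ in the limit.

Under the Bernoulli sampling of \cite{Yu}, some sparse rows have more than $k$ entries by chance. The number of rows then takes over the role of $k$.

\begin{corollary}\label{cor}
Suppose instead that each entry of a sparse row is observed independently with probability $k/m$, and that $n=\lceil N^\nu\rceil$. There are $c,C,\nu_0>0$, depending only on $\lambda,d_1,d_2$, such that for fixed $\nu\ge\nu_0$,
\[
N^{-1+c/\nu}\le\cR^*\le N^{-1+C/\nu}.
\]
\end{corollary}

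\section{Proof Sketch}

Step 3 has error $O(\eps^2+N^{-1}\log|\cH_\eps|)$, so the upper bounds reduce to the following deterministic statement.

\begin{lemma}\label{lem:entropy}
Suppose that $\cG\neq\emptyset$, $\eps\le1$ and $\eps\sqrt N\to\infty$.
\begin{enumerate}
\item[(a)] If $J=k$ and $\xi=(DN)^{-j}N^{-1-1/\rho}$, then $\log|\cH_\eps|=O(\eps^{-1/(\rho\kappa_-)})$.
\item[(b)] For suitable $J=O(\sqrt N)$ and $\xi=e^{-O(\sqrt N)}$, we have $\log|\cH_\eps|=O(\eps^{-1/(\rho j)})$.
\end{enumerate}
\end{lemma}

Every candidate is within $\eps$ of a fraction $\Omega(\eps^{1/\rho})$ of some population with the observed moments. A polynomial of degree $j$ with a very small second moment must therefore be small near every candidate. In (b) we first round the entries to signs, which removes all scales but one and requires a high degree $J$. In (a) we cannot round. We instead work in a projection of dimension $d$ and expand the rows over grids with about $d,d^2,\dots,d^j$ cells. Outside a small subspace, the $j$th tensor power of a row then has norm about $d^{-\rho(1+2+\dots+j)}$. Comparing this with $\eps^j$ explains the divisor $(j+1)/2$.

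The next lemma shows that this loss is real.

\begin{lemma}\label{lem:hide}
Let $j\ge2$, fix $J\in\mathbb N$ and $\delta>0$, and put $\gamma=\rho(j+1)/2+1+\delta$. There is $h\in\mathbb N$ such that, for $d=B^{h+1}$ with $B$ any large power of two, there are maps $\theta^v:[0,1]^{d_1}\to\R^d$, $v\in\{0,1\}^d$, with the following properties.
\begin{enumerate}
\item[(i)] In the norm $\|\cdot\|_\infty$, each $\theta^v$ is $\lambda$-H\"older with constant $O(1)$ and is bounded by $O(d^{-\rho+\delta})$.
\item[(ii)] On a cube of volume $\Omega(1)$ that does not depend on $v$, $\theta^v=d^{-\gamma}v$.
\item[(iii)] For uniform $\alpha$, the mixed moments of $\theta^v(\alpha)$ that have degree at most $J$ and involve at most $k$ coordinates do not depend on $v$.
\end{enumerate}
\end{lemma}

We place the $d$ coordinates at the leaves of a tree. The moments of the rows in (ii) are cancelled by reweighting a layer of rows supported on a few nodes of depth one. That layer has moments of its own, which are cancelled at depth two, and so on down to the leaves, where nothing depends on $v$. By symmetry only even powers need cancelling. An algebraic identity then disposes of the terms with more than $j$ nodes. The $j$ remaining amplitudes start out equal and spread apart as we descend, ending near $d^{-\rho},\dots,d^{-j\rho}$. These are the scales that appear in Lemma~\ref{lem:entropy}(a).

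\appendix

\section{Statement of Lemmas}

\begin{lemma}\label{lem:risk}
There is $C$ such that the following holds. If $n\ge N\,(ND^2(J+1))^k(CJ)^J\xi^{-2}$, and $\log|\cH_\eps|\le H$ whenever $\cG\ne\emptyset$, then $\MSE=O(\eps^2+(H+1)/N)$.
\end{lemma}

For the lower bounds, fix a Lipschitz function $\psi$ with values in $[0,1]$ that vanishes outside the unit cube and equals $1$ on the concentric cube of half the side, its \emph{plateau}. Let $\psi_Q$ be its rescaling to an axis-parallel cube $Q$, and let $|Q|$ denote volume. The series $\Psi(x)=\int(e^{x\psi}-1)$ has no constant term, and its other coefficients are positive.

\begin{lemma}\label{lem:bumps}
Consider finitely many cubes in $[0,1]^{d_1}$, arranged in $O(1)$ generations. Suppose that cubes of one generation have disjoint interiors, and that each cube after the initial generation lies in the plateau of a parent in the previous one. Attach vectors $y_Q\in\R^d$ with $\|y_Q\|_\infty=O(|Q|^\rho)$. Then $\theta=\sum_Q\psi_Qy_Q$ is $\lambda$-H\"older in $\|\cdot\|_\infty$ with constant $O(1)$, and
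\[
\int e^{\langle z,\theta(\alpha)\rangle}d\alpha=1+\sum_Q|Q|\,\Psi(\langle z,y_Q\rangle)\prod_{Q'\text{ \rm proper ancestor of }Q}e^{\langle z,y_{Q'}\rangle}.
\]
Moreover, finitely many cubes of total volume at most $2^{-d_1}|Q|$ can always be packed into $Q$.
\end{lemma}

\begin{lemma}\label{lem:assouad}
Let $d=o(N)$ and $N\eps^2=O(d)$. Let $\theta^v$, $v\in\{0,1\}^d$, be $\lambda$-H\"older in $\|\cdot\|_\infty$ with constant $O(1)$, and bounded by $b=O(d^{-\lambda/d_2})$. Suppose that on a fixed set of volume $\Omega(1)$, each coordinate $\theta^v_l(\alpha)$ depends on $v$ only through $v_l$, and changes by $\pm\eps$ when $v_l$ is flipped. Then $\cR^*=\Omega(\eps^2)$ under either of the following conditions.
\begin{enumerate}
\item[(a)] The $k$-coordinate marginals of $\theta^v(\alpha)$ do not depend on $v$.
\item[(b)] Property (iii) of Lemma~\ref{lem:hide} holds for a fixed $J$, and $nb^{J+1}\to0$.
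\end{enumerate}
In the sampling model of Corollary~\ref{cor}, the conclusion holds if no mixed moment of degree at most $J$ depends on $v$ and $nb^{J+1}\to0$.
\end{lemma}

The amplitudes in Lemma~\ref{lem:hide} are governed by the following functions. For $j\ge2$, a multiple $h$ of $2j$, and $s\in\{0,\dots,h\}$, put $s_*=h(j+1)/(2j)$, $\bar s=\max(s,s_*)$, and
\[
a_s=\frac{2j}{j-1}\Big(1-\frac{s_*}{\bar s}\Big),\qquad
\ell_s(T)=j\bar s+\max\{T-js,\ a_s(T-js)\}.
\]

\begin{lemma}\label{lem:levels}
\leavevmode
\begin{enumerate}
\item[(i)] Each $\ell_s$ is nondecreasing, $\ell_0(0)=h(j+1)/2$, and $\ell_s(T)\ge\max(T,h)$ for $T\ge s$.
\item[(ii)] If $s<h$ and $0\le i\le k$, then $\ell_{s+1}(T+i)\le\ell_s(T)+k$.
\item[(iii)] Let $s<h$, $w\le j$, and let $e_i>0$ and $0\le T_i\le is$ for $i\le w$. If $\sum_ie_iT_i\le s\sum_ie_i(j+1-i)$, then
\[
\sum_ie_i\,\ell_{s+1}(T_i+i)\le\sum_ie_i\,\ell_s(T_i).
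\]
\end{enumerate}
\end{lemma}

\section{Proof of Main Theorems}

\begin{proof}[Proof of the upper bounds]
The bounded H\"older ball on $[0,1]^{d_2}$ has sup-norm entropy $O(\eps^{-d_2/\lambda})$, and averaging over cells is a contraction. Hence $\log|\cH_\eps|=O(\eps^{-d_2/\lambda})$ always. Take $\eps^2=r_N(\kappa)$ with $\kappa=\kappa_-$ or $\kappa=j$, and take $J,\xi$ from the corresponding part of Lemma~\ref{lem:entropy}. Then $\log|\cH_\eps|=O(\eps^{-\min(d_2,d_1/\kappa)/\lambda})=O(N\eps^2)$. The condition of Lemma~\ref{lem:risk} holds for $n\ge N^{C_0k}$ in the first case, and for $n\ge\exp(C\sqrt N\log N)$ in the second. Thus $\MSE=O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:limit}]
Let $\eps^2=r_N(j)$ and $d=\lceil N\eps^2\rceil$, so that $\eps\asymp\min(d^{-j\rho},d^{-\lambda/d_2})$. By \cite{ABI} there is a list of $O(d^j)$ vectors $x\in\{\pm1\}^d$ whose uniform distribution has uniform marginals on every set of $2j+1$ coordinates. Give these vectors disjoint cubes $Q_x$ of equal volume and of total volume $2^{-d_1}$. Set
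\[
\theta^v_l=\frac\eps2(-1)^{v_l}\sum_xx_l\,\psi_{Q_x}.
\]
These maps are H\"older by Lemma~\ref{lem:bumps}, and their $(2j+1)$-coordinate marginals do not depend on $v$. Since $k\le2j+1$, Lemma~\ref{lem:assouad}(a) applies on the union of the plateaus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $j=1$ we have $\kappa>j$, and the previous bound suffices. For $j\ge2$, let $\delta=\rho(\kappa-\kappa_+)/2$, and choose $J$ with $\lambda(J+1)>\nu d_2(1+2\rho\kappa)$. Apply Lemma~\ref{lem:hide} with the smallest $B$ for which $d^{1+2\rho\kappa}\ge N$, and multiply the maps by $d^{-(\lambda/d_2-\rho)_+-\delta}$. They are now bounded by $b=O(d^{-\lambda/d_2})$, so $nb^{J+1}\to0$. On the fixed cube they equal $\eps v$ with $\eps=d^{-\rho\kappa}$. We have $N\eps^2\asymp d$, and $\eps^2\asymp r_N(\kappa)$ because $\kappa>d_1/d_2$. Apply Lemma~\ref{lem:assouad}(b).
\end{proof}

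\begin{proof}[Proof of Corollary~\ref{cor}]
Let $k'=\lfloor(\nu-1)/C_0\rfloor$. A sparse row has at least $k'$ entries with probability bounded below. So with probability $1-O(1/N)$ there are at least $N^{\nu-1}$ such rows. Keep $k'$ random entries of each and apply Theorem~\ref{thm:main}(a), using $r_N(\kappa)\le N^{-1+1/(2\rho\kappa)}$.

For the lower bound, use the construction for Theorem~\ref{thm:limit} with $j'=\lceil\nu(2\lambda+d_2)/\lambda\rceil$ in place of $j$. All moments of degree at most $J=2j'+1$ agree, and $b\le N^{-\lambda/(2\lambda+d_2)}$. Lemma~\ref{lem:assouad} gives $\cR^*=\Omega(r_N(j'))$.
\end{proof}

\section{Analysis of the Estimator}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Condition on $\beta$. By construction $\E\hat\mu_\pi=\mu_\pi(f)$. The formula $H_e(x)=\E(x+\sqrt{-1}\,\sigma Z)^e$, $Z\sim N(0,1)$, gives $\E[H_e(X_{ui})^2\mid\alpha_u]\le(Ce)^e$. Each summand of $\hat\mu_\pi$ therefore has second moment at most $(ND)^k(CJ)^J$. There are at most $(D(J+1))^k$ lists, so Chebyshev's inequality gives $f\in\cG$ with probability at least $1-1/N$. The complement contributes $O(1/N)$ to the risk.

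Now condition also on $\alpha_0$ and on Step 1, with $f\in\cG$. For a candidate $x$ let $\Delta_i=x_i-F_{0i}\in[-2,2]$, and put
\[
R(x)=\frac1m\sum_i\Delta_i^2,\qquad S(x)=\sum_{i\text{ observed}}(\Delta_i^2-2\Delta_iW_{0i}).
\]
The output $\hat x$ minimizes $S$. For $t=1/(4\sigma^2)$,
\[
\E e^{-tS(x)}=\prod_i\big(1-p+pe^{-t\Delta_i^2/2}\big)\le e^{-cNR(x)}.
\]
Summing over candidates and applying Jensen's inequality gives
\[
cN\,\E R(\hat x)\le H+t\,\E S(\hat x)\le H+tN\min_xR(x).
\]
Since $\theta_f(\alpha_0)\in\cH$, the minimum is $O(\eps^2+1/N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}(a)]
Let $N^{-1/2}\le r\le1$ and $x_0\in\cH$. Let $x_1,\dots,x_M\in\cH$ be $r$-separated and within $2r$ of $x_0$. We show that $\log M=O(r^{-1/(\rho\kappa_-)})$; summing over dyadic $r$ then proves the claim. Put $d=\lceil C_1\log M\rceil$ for a large absolute constant $C_1$. Let $\zeta>0$ be a small constant, on which the constants $c,C$ below do not depend. Suppose for contradiction that $d\ge C_\zeta r^{-1/(\rho\kappa_-)}$, with $C_\zeta$ large.

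Identify the space of candidates isometrically with a Euclidean space of dimension at most $D$. For two members of $\cG$, the tensors $\int\theta_g^{\otimes t}$, $t\le2j$, differ by at most $2\xi$ in Euclidean norm, because the weights $m_c/m$ sum to at most one. Let $G$ be a matrix with $d$ rows and independent $N(0,1/d)$ entries, and set
\[
u_i=G(x_i-x_0)/r,\qquad \Phi_g(\alpha)=\big(G(\theta_g(\alpha)-x_0)/r\big)^{\otimes j}.
\]
Write $x_i=\theta_{g_i}(\alpha_i)$ with $g_i\in\cG$. We have $\|\theta_{g_i}-x_i\|\le\zeta r$ on a set of volume at least $c(\zeta r)^{1/\rho}$. Let $\phi_i$ be the average of $\Phi_{g_i}$ over that set. H\"older's inequality gives $\E\prod_{t\le j}\|Gy_t\|^2\le C\prod_{t\le j}\|y_t\|^2$ for all vectors $y_t$. By telescoping, $\E\|\phi_i-u_i^{\otimes j}\|^2\le C\zeta^2$.

\emph{Multiscale expansion.} Fix $g_0\in\cG$ and let $q=\lfloor(\zeta d)^{1/d_1}\rfloor$. Approximate $\theta_{g_0}$ by its values at the centers of the nested grids of sides $q^{-1},\dots,q^{-j}$. Successive differences give
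\[
\theta_{g_0}(\alpha)-x_0=y_1(\alpha)+\dots+y_{j+1}(\alpha),\qquad\|y_l\|\le Cq^{-\lambda(l-1)},
\]
where $(y_1,\dots,y_t)$ takes at most $(\zeta d)^t$ values for each $t\le j$. Expand $r^j\Phi_{g_0}$ into the terms $Gy_{l_1}\otimes\dots\otimes Gy_{l_j}$.

Suppose that for some $t\le j$, at least $t$ of the indices of a term are at most $t$. As $\alpha$ varies, that term stays in a subspace of dimension at most $(\zeta d)^td^{j-t}\le\zeta d^j$. Let $V_1$ be the sum of these subspaces. In every other term, the $t$th smallest index is at least $t+1$ for all $t$, so its expected squared norm is at most $Cq^{-\lambda j(j+1)}$.

By Markov's inequality and the Johnson--Lindenstrauss lemma, we can fix $G$ such that $\|G\|^2\le CD$, the $u_i$ are $1/2$-separated and have norm at most $4$, and
\[
\frac1M\sum_i\|\phi_i-u_i^{\otimes j}\|^2\le C\zeta^2,\qquad
\int\operatorname{dist}(\Phi_{g_0},V_1)^2\le\Xi:=Cr^{-2j}q^{-\lambda j(j+1)}.
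\]
Project $\Phi_{g_0}$ on $V_1^\perp$, and add to $V_1$ the top $\lceil\zeta d^j\rceil$ eigenvectors of its second moment matrix. The resulting space $V$ has dimension at most $C\zeta d^j$, and $\int\langle y,\Phi_{g_0}\rangle^2\le\Xi/(\zeta d^j)$ for unit $y\perp V$. Replacing $g_0$ by $g_i$ changes this integral by at most $C\xi(\|G\|/r)^{2j}\le C\xi(DN)^j$. Jensen's inequality now gives
\[
\operatorname{dist}(\phi_i,V)^2\le C(\zeta r)^{-1/\rho}\Big(\frac{\Xi}{\zeta d^j}+\xi(DN)^j\Big)\le\zeta^2 .
\]
The last step uses the choice of $\xi$, the lower bound on $d$, and the identity
\[
\frac{2j+1/\rho}{j+\rho j(j+1)}=\frac1{\rho\kappa_-}.
\]
Thus $\operatorname{dist}(u_i^{\otimes j},V)\le C\zeta$ for all $i$ in a set $I$ of size at least $M/2$.

\emph{Gaussian width.} Let $Z\sim N(0,I_d)$. For $i\in I$,
\[
|\langle Z,u_i\rangle|^j\le4^j\|\Pi_VZ^{\otimes j}\|+C\zeta\|Z\|^j .
\]
The part of $Z^{\otimes j}$ with distinct indices has a second moment matrix of norm $j!$, and the rest has $O(d^{j-1})$ entries. So $\E\|\Pi_VZ^{\otimes j}\|^2\le C(\dim V+d^{j-1})$, and
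\[
\E\max_{i\in I}\langle Z,u_i\rangle^{2j}\le C(\zeta+1/d)\,d^j .
\]
By Sudakov's minoration the left side is at least $(c\log|I|)^j\ge c'd^j$. This is a contradiction for small $\zeta$ and large $C_\zeta$.
\end{proof}

For part (b), a set of points is \emph{$\tau$-shattered} by a class $\cP$ if there are levels $b_c$ such that, for every choice of signs $x_c$, some $y\in\cP$ has $x_c(y_c-b_c)\ge\tau/2$ at all points $c$ of the set. Let $\fat(\cP,\tau)$ be the largest size of such a set. We use the following result of Rudelson and Vershynin \cite[Theorem 1.3]{RV}. Suppose that $\fat(\cP,A\tau)\le\fat(\cP,\tau)/2$ for some $A>1$ and all $\tau>0$. Then every subset of $\cP$ that is $\eps$-separated in $L_2$ of a finitely supported probability measure has log-cardinality at most $C_A\fat(\cP,c\eps)$, where $c>0$ is absolute.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}(b)]
Apply Jackson's theorem to a clipped linear function. This gives a polynomial $q$ of degree $J_0=O(\sqrt N)$ with $|q|\le1$ on $[-2,2]$ and $\operatorname{sign}(t)q(t)\ge1/2$ for $N^{-1/2}/4\le|t|\le2$. For $|b|\le1$, the polynomial $q(\cdot-b)$ is bounded by one on $[-1,1]$. By its Chebyshev expansion, its coefficients have absolute sum at most $C_2^{J_0}$. Take $J=kJ_0$ and $\xi=D^{-k}C_2^{-J}/2$.

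Suppose that $\cH$ $\tau$-shatters $d\ge j$ cells, where $N^{-1/2}\le\tau\le2$. For $x\in\{\pm1\}^d$ and $g\in\cG$ define
\[
y_c(\alpha)=\frac1{m_c}\sum_{i\in c}q(g(\alpha,\beta_i)-b_c),\qquad
I_x(g)=\int\Big(\sum_{|S|=j}\prod_{c\in S}x_cy_c(\alpha)\Big)^2d\alpha,
\]
where $S$ ranges over subsets of the shattered cells. The functional $I_x$ is a linear combination of the $\mu_\pi$, with coefficients of absolute sum at most $D^kC_2^J$. It therefore varies by at most $1$ over $\cG$.

Let $\theta_g(\alpha_x)$ realize the signs $x$. On a set of $\alpha$ of volume $\Omega(\tau^{1/\rho})$ around $\alpha_x$, smoothness gives $x_c(g(\alpha,\beta_i)-b_c)\ge\tau/4$ for all shattered $c$ and all $i\in c$. There $x_cy_c\ge1/2$, so $I_x(g)\ge c\tau^{1/\rho}\binom dj^2$. On the other hand, for a fixed $g_0\in\cG$, orthogonality shows that the average of $I_x(g_0)$ over $x$ is at most $\binom dj$. Hence $c\tau^{1/\rho}\binom dj^2\le\binom dj+1$. With $a=1/(\rho j)$, we obtain $\fat(\cH,\tau)\le C\tau^{-a}$ for all $\tau\ge N^{-1/2}$.

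Let $\cP\subset\cH$ be $\eps$-separated, with $\log_2|\cP|\le N^{a/2}$. Since $\fat(\cP,\tau)\le\log_2|\cP|$, the bound $\fat(\cP,\tau)\le C\tau^{-a}$ holds for all $\tau>0$. Consider the product class $\cP\times\prod_{i\ge1}[0,i^{-1/a}]$, on the disjoint union of the cells and $\mathbb N$. Its shattering dimension is an integer between $\lfloor\tau^{-a}\rfloor$ and $(C+1)\tau^{-a}$, so it meets the hypothesis of \cite{RV} with a constant $A$. Thus $\log|\cP|=O(\eps^{-a})=o(N^{a/2})$. Applying this to subsets rules out separated sets with $\log_2|\cP|>N^{a/2}$. A maximal separated set is a net, which completes the proof.
\end{proof}

\section{Lower Bound Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:bumps}]
We have $|\psi_Q(\alpha)-\psi_Q(\alpha')|\le C|Q|^{-\rho}\|\alpha-\alpha'\|_\infty^\lambda$, and at most two cubes per generation contribute to $\theta(\alpha)-\theta(\alpha')$. The formula follows by adding cubes one generation at a time, since the function built so far is constant on each new cube. For the packing, round each side up to a dyadic fraction of the side of $Q$, and place the cubes dyadically in decreasing order of size.
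\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:assouad}]
Take bumps $\varphi_1,\dots,\varphi_d$ of the same kind on disjoint cubes of volume $\asymp1/d$ in $[0,1]^{d_2}$. For a small constant $c_1$, the functions $f_v(\alpha,\beta)=c_1\sum_l\theta^v_l(\alpha)\varphi_l(\beta)$ belong to $\cF$.

Condition on $\beta$. A sparse row depends on at most $k$ coordinates of $\theta^v$, so under (a) its law does not depend on $v$. Under (b), expand the density of $N(\mu,\sigma^2I)$ to order $J$ in $\mu$. The Taylor remainder has $L_1$ norm at most $C_J(\|\mu\|_2/\sigma)^{J+1}$, and the average of the polynomial part does not depend on $v$. The laws of a row with $k_u$ entries are therefore within $O((\sqrt{k_u}\,b)^{J+1})$ in total variation. This also covers Corollary~\ref{cor}, where the moments of $k_u$ are bounded. In every case, the joint laws of the sparse rows under any two $v$ are within $1/4$.

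Let $w_l=m^{-1}\sum_i\varphi_l(\beta_i)^2$. Since $m/d\to\infty$, Chebyshev's inequality gives $w_l\asymp1/d$ with probability at least $1/2$. Suppose that this holds and that $\alpha_0$ lies in the given set, and reveal $\alpha_0$. Flipping $v_l$ changes row $0$ only on the support of $\varphi_l$, by $c_1^2\eps^2w_l$ in normalized squared distance. The corresponding Kullback--Leibler divergence is $Nc_1^2\eps^2w_l/(2\sigma^2)\le1/8$. The two laws of the full data are thus within $1/2$. For uniform $v$, every estimator therefore incurs expected loss $\Omega(\eps^2/d)$ on the support of $\varphi_l$. Sum over $l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
The slopes $a_s$ are nondecreasing, from $a_0=0$ to $a_h=1$. For $T\ge s$,
\[
\ell_s(T)\ge j\bar s-a_s(j-1)s=h(j+1)-j\bar s\ge h,
\]
and the rest of (i) is immediate. For (ii), the function $\max(y,ay)$ is nonincreasing in $a\in[0,1]$, and is nondecreasing and $1$-Lipschitz in $y$. The increment is therefore at most $j+(i-j)_+\le k$.

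In (iii), all arguments lie in the range where $\ell_s$ and $\ell_{s+1}$ are affine. If $s<s_*$, both functions equal $js_*$ there. Let $s\ge s_*$, and let $x$ and $y$ be the $e$-weighted means of $T_i$ and of $i$. The hypotheses give $x\le sy$ and $y\le j+1-x/s$, hence $x\le s(j+1)/2$. We must show that
\[
j+a_{s+1}\big(x+y-j(s+1)\big)-a_s(x-js)\le0 .
\]
Raising $y$ to $j+1-x/s$ does not decrease the left side. The coefficient of $x$ then becomes
\[
a_{s+1}-a_s-\frac{a_{s+1}}s=\frac{2j}{j-1}\cdot\frac{2s_*-s-1}{s(s+1)}\ge0 .
\]
So the maximum is at $x=s(j+1)/2$, $y=(j+1)/2$. It equals zero, because $\ell_s(s(j+1)/2)=js_*$ for every $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\eta=\min(\delta,1)/2$, and define the amplitudes
\[
A=B^{-\rho h(1-\eta)},\qquad A_s(T)=B^{-\rho(\ell_s(T)+k+1)-(1+\eta)(h-s)} .
\]
Take $h\ge kJ/\eta$ to be a multiple of $2j$ so large that $A\le d^{-\rho+\delta}$ and $d^{-\gamma}\le B^{-2}A_0(0)$. Constants may now depend on $h$ and $J$. The symbol $\Lambda$ denotes a factor bounded by a fixed power of $\log B$, which may change from line to line.

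\medskip\noindent\emph{The tree.}
Identify $[d]$ with the binary strings of length $(h+1)\log_2B$. A node of depth $s$ is the set of strings with a given prefix of length $s\log_2B$. Each non-leaf node has $B$ children, and the leaves have depth $h+1$.

A \emph{tuple of layer $s$}, for $0\le s\le h$, is a sequence $\mathbf c=(c_1,\dots,c_a)$ of $1\le a\le k$ distinct nodes of depth $s+1$. Let $T_i$ be the number of nodes of depths $1,\dots,s$ that contain one of $c_1,\dots,c_i$. Then $s\le T_i\le is$, and the subtree joining the tuple to the root has $T_a+a$ edges. Given fewer than $k$ nodes of depth $s+1$, at most $kB^\Delta$ choices of a further one add exactly $\Delta$ edges. Hence
\begin{equation}\label{eq:sum}
\sum_{\text{further node}}B^{-(\text{number of added edges})}\le k(h+1).
\end{equation}

Let $\cO$ be the family of subsets of $[d]$ obtained by fixing at most $k^2$ bits. The nodes of any tuple lie in pairwise disjoint members of $\cO$: choose a distinguishing prefix bit for each pair, and fix all the chosen bits. Let $\Lambda_0$ be the number of subfamilies $\cU\subset\cO$ with $|\cU|\le J$. It is polylogarithmic in $B$.

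\medskip\noindent\emph{The maps.}
Let $\Gamma=\{-J,\dots,J\}$ and let $c_0$ be a small constant. We define $\theta^v$ through Lemma~\ref{lem:bumps}, using the following cubes.
\begin{itemize}
\item Generation $0$ has one cube of volume $c_0$, with vector $d^{-\gamma}v$ and no descendants. Its plateau gives (ii).
\item Generation $0$ also has one fixed cube for each layer $s$, each $\cU$ as above, and each $(t_E)\in\Gamma^\cU$. Its volume is $c_0\Lambda_0^{-1}|\Gamma|^{-|\cU|}$ and its vector is $A\sum_{E\in\cU}t_E\mathbf 1_E$.
\item A label of generation $a\in[k]$ extends such a label $(s,\cU,(t_E))$ by a tuple $(c_1,\dots,c_a)$ of layer $s$ and by $t_1,\dots,t_a\in\Gamma$. It has a \emph{fixed} cube of volume
\[
c_0^{a+1}\Lambda_0^{-1}|\Gamma|^{-|\cU|-a}B^{-T_a-a},
\]
and an \emph{adjustable} cube with $1+\omega$ times that volume. The weight $\omega=\omega_{\cU,\mathbf c}(t)\in[-1/2,1/2]$ is chosen below. Both cubes lie in the plateau of the fixed cube whose label omits $c_a,t_a$. Both carry the vector $A_s(T_a)\,t_a\,(v_l\mathbb I(l\in c_a))_l$, except that in layer $h$ the factor $v_l$ is omitted.
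\end{itemize}
By \eqref{eq:sum} the cubes can be packed if $c_0$ is small. Lemma~\ref{lem:levels}(i) gives $A_s(T_a)\le B^{-\rho(T_a+a+1)}$, so every vector is $O(|Q|^\rho)$ for large $B$. It also gives
\begin{equation}\label{eq:slack}
A_s(T_a)\le B^{-\rho h\eta}A .
\end{equation}
Thus $\theta^v$ is bounded by $O(A)$, which proves (i).

\medskip\noindent\emph{The moments.}
Put $P_c=\sum_{l\in c}v_lz_l$ and $O_E=\sum_{l\in E}z_l$. Write $\equiv$ for equality of power series in $z$ modulo the ideal spanned by monomials of degree above $J$ or with more than $k$ distinct variables. Property (iii) says that the class of $\int e^{\langle z,\theta^v\rangle}$ does not depend on $v$. Note that a product of the $P_c$ over more than $k$ disjoint nodes is $\equiv0$.

By Lemma~\ref{lem:bumps}, $\int e^{\langle z,\theta^v\rangle}$ is the sum of terms free of $v$, the term $c_0\Psi(d^{-\gamma}P_{\rm root})$, and for each $\cU$ and each tuple $\mathbf c$ the term
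\begin{equation}\label{eq:term}
\frac{c_0^{a+1}}{\Lambda_0}B^{-T_a-a}\,\E_t\Big[(2+\omega_{\cU,\mathbf c}(t))\,\Psi\big(A_s(T_a)t_aP_{c_a}\big)\prod_{i<a}e^{A_s(T_i)t_iP_{c_i}}\prod_{E\in\cU}e^{At_EO_E}\Big].
\end{equation}
Here the $t$'s are independent and uniform on $\Gamma$, and in layer $h$ the symbol $P_{\{l\}}$ is replaced by $z_l$. Call the part of \eqref{eq:term} with the factor $2$ the \emph{base}, and the part with $\omega$ the \emph{correction}. The base does not involve any weights $\omega$, and the base of layer $h$ is free of $v$. It therefore suffices to cancel the root term by corrections in layer $0$, and the base of each layer $s<h$ by corrections in layer $s+1$.

\medskip\noindent\emph{What a correction can produce.}
By Vandermonde inversion there are functions $q_e$ on $\Gamma$ with $\E[q_e(t)t^{e'}]=\mathbb I(e=e')$ for $0\le e,e'\le J$. Consider a monomial $\prod_{E\in\cU}O_E^{g_E}\prod_{i\le a}P_{c_i}^{e_i}$ of degree at most $J$ with positive exponents, and put $g=\sum_E g_E$. Add $x\prod_Eq_{g_E}(t_E)\prod_iq_{e_i}(t_i)$ to $\omega_{\cU,\mathbf c}$. Modulo the ideal, this adds to \eqref{eq:term} a multiple of that monomial and nothing else. The multiple is $x$ times a factor of at least
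\begin{equation}\label{eq:cap}
\Lambda^{-1}B^{-T_a-a}A^g\prod_{i\le a}A_s(T_i)^{e_i}.
\end{equation}
In layer $h$, we multiply $x$ by the relevant $v_l$ to obtain the monomial in $P_{\{l\}}=v_lz_l$. We call the value of $|x|$ needed to cancel a given term its \emph{cost}.

For the root term, expand $P_{\rm root}^e$, $1\le e\le J$, over the nodes of depth one. Each resulting monomial has coefficient $O(d^{-\gamma e})$ and at most $e$ nodes. If it is not $\equiv0$, its cost is at most $\Lambda(Bd^{-\gamma}/A_0(0))^e\le\Lambda/B$.

\medskip\noindent\emph{What the base requires.}
Expand the base of layer $s<h$ formally in the symbols $O_E$ and $P_c$. Since $\Gamma$ is symmetric, each monomial of degree at most $J$ that occurs has the form $M_0\prod_{i\le w}P_{c_i}^{e_i}$. Here $1\le w\le k$, all $e_i\ge2$, and $M_0$ is a monomial of some degree $g$ in the $O_E$. Order $c_1,\dots,c_w$ so as to maximize $\prod_iA_s(T_i)^{e_i}$. The coefficient of the monomial is then at most
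\begin{equation}\label{eq:need}
\Lambda B^{-T_w-w}A^g\prod_{i\le w}A_s(T_i)^{e_i}.
\end{equation}
Indeed, only tuples containing $c_1,\dots,c_w$ contribute. By \eqref{eq:sum}, their factors $B^{-T_a-a}$ sum to $O(B^{-T_w-w})$. Deleting the other nodes from such a tuple can only lower the counts $T$, and so can only raise the amplitudes.

To cancel a monomial in these nodes with exponents $e_i'\ge1$, we expand each $P_{c_i}$ over its children. Each resulting monomial that is not $\equiv0$ involves $w'\le\min(k,\sum_ie_i')$ children, with at least one from every $c_i$. List them in the order of their parents. In this tuple of layer $s+1$, every child of $c_i$ has count $T_i+i$, and the subtree has $T_w+w+w'$ edges. We will use
\begin{equation}\label{eq:ratio}
\frac{B\,A_s(T_i)}{A_{s+1}(T_i+i)}=B^{-\eta+\rho(\ell_{s+1}(T_i+i)-\ell_s(T_i))}.
\end{equation}

\medskip\noindent{\bf Case 1: $w\le j$.}
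Here $\ell_s$ is affine and nondecreasing on the relevant range, so we may take the order to be one that minimizes $\sum_ie_iT_i$. In the reverse order, the count at $c_i$ is at most $s(w+1-i)$. Minimality therefore gives $\sum_ie_iT_i\le s\sum_ie_i(j+1-i)$, and Lemma~\ref{lem:levels}(iii) applies. Take $e_i'=e_i$. By \eqref{eq:cap}, \eqref{eq:need} and \eqref{eq:ratio}, each cost is at most
\[
\Lambda\prod_i\Big(\frac{B\,A_s(T_i)}{A_{s+1}(T_i+i)}\Big)^{e_i}\le\Lambda B^{-\eta}.
\]

\medskip\noindent{\bf Case 2: $w>j$.}
Choose disjoint $E_i\in\cO$ with $E_i\supset c_i$. Because $v_l\in\{0,1\}$, the polynomial $P_{c_i}^{e_i}-P_{c_i}O_{E_i}^{e_i-1}$ contains no pure power $z_l^{e_i}$. Each of its monomials thus has at least two distinct variables, all in $E_i$. Since $2w>k$,
\[
\prod_{i\le w}\big(P_{c_i}^{e_i}-P_{c_i}O_{E_i}^{e_i-1}\big)\equiv0 .
\]
This rewrites $\prod_iP_{c_i}^{e_i}$ as a signed sum of $2^w-1$ products $\prod_iP_{c_i}^{e_i'}O_{E_i}^{e_i-e_i'}$. In each of them $e_i'\in\{1,e_i\}$, and $e_i'<e_i$ for at least one $i$. We cancel these products instead. By Lemma~\ref{lem:levels}(ii), \eqref{eq:slack} and $h\ge kJ/\eta$, each cost is at most
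\[
\Lambda\prod_i\Big(\frac{B\,A_s(T_i)}{A_{s+1}(T_i+i)}\Big)^{e_i'}\Big(\frac{A_s(T_i)}A\Big)^{e_i-e_i'}
\le\Lambda B^{-\eta+\rho kJ-\rho h\eta}\le\Lambda B^{-\eta}.
\]

A tuple determines the set of its parents, so each $\omega_{\cU,\mathbf c}$ is used to cancel at most $\Lambda$ terms. Hence $|\omega_{\cU,\mathbf c}|\le\Lambda B^{-\eta}\le1/2$ for large $B$. The weights are admissible, and (iii) follows.
\end{proof}

\end{document}
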